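# Kernelized Convex Clustering of Arbitrary Shapes: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when squared loss in a kernel feature space, plus a penalty, can exactly recover clusters of arbitrary shape. By this we mean clusters that are connected at a scale $r<1$ and lie at distance at least $1$ from each other. For penalties with the symmetries of the sum-of-norms (SON) penalty, namely invariance under permutations and isometries, the answer depends on the share of the largest cluster. If every cluster holds less than half of the samples, the Gaussian kernel and one explicit convex penalty recover all such data sets, without knowing the number of clusters or their sizes. If one cluster holds a fraction at least $1/2+\varepsilon$, all clusters have enough samples, and the dimension is at least two, then every kernel fixed in advance fails on some such data set, for every penalty with these symmetries, convex or not. For two sufficiently large clusters the threshold is exact: recovery is possible if and only if their sizes are equal. Giving up translation invariance alone removes the barrier, as a second convex penalty recovers clusters of all shapes and sizes.

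## 1 Introduction

Convex procedures for clustering are attractive because their solution is unique and varies continuously with the data. Their weakness is geometric, since the clusters found by the standard procedure always lie in disjoint balls [4, 12]. The usual remedy for such a limitation is a kernel. In this paper we determine when that remedy can work.

### 1.1 Kernelized Procedures for Clustering

Let $\mathbf A$ be an $n\times p$ data matrix with one sample per row. Let $\mathfrak K$ be a positive semidefinite kernel with feature map $\phi$ into a real Hilbert space $\mathcal H$, and let $\mathbf F\in\mathcal H^n$ have rows $\phi(\mathbf A_i)$. We study
$$\hat{\mathbf X}\in\arg\min_{\mathbf X\in\mathcal H^n}\ \|\mathbf F-\mathbf X\|_F^2+R(\mathbf X),\tag{1}$$
where the penalty $R:\mathcal H^n\to\mathbb R\cup\{+\infty\}$ is not identically infinite. SON [6, 9, 15] is the case $R(\mathbf X)=\alpha\sum_{i<j}\|\mathbf X_i-\mathbf X_j\|$.

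**Definition 1.** *A kernel and a penalty **recover** $\mathbf A$ if Problem (1) has a minimizer, and every minimizer satisfies $\hat{\mathbf X}_i=\hat{\mathbf X}_j$ exactly when samples $i$ and $j$ belong to the same cluster.*

Zhu, Xu, Leng and Yan [19] gave the first recovery guarantee for SON. It covers two cubes, and the separation it needs grows with the ratio of their sample numbers. They also showed that SON is invariant under isometries and can be kernelized, and they expressed the hope that their analysis would lead to new convex procedures. They did not analyze what a kernelized procedure can recover.

We show that the sample numbers and isometry invariance together decide this question. The table shows when all clusters of arbitrary shape can be recovered. The negative entries assume $p\ge2$, a kernel fixed before the data are seen, and enough samples in each cluster.

| Penalty | Largest cluster $<n/2$ | Largest cluster $\ge(1/2+\varepsilon)n$ |
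|---|---|---|
| SON | no kernel works | no kernel works |
| Invariant under permutations and isometries | an explicit convex penalty works | no kernel and no penalty work |
| Invariant under permutations and orthogonal maps | an explicit convex penalty works | the same penalty works |

To our knowledge, these are the first exact guarantees for arbitrary shapes in Problem (1) in which neither the feature map nor the penalty is built from the data.

**Related Work:** the guarantee of [19] was extended to many clusters and to weighted penalties in [14, 17]. Existing guarantees for non-convex shapes compute either the weights [3] or an embedding [8] from the data. Our lower bound shows that a step of this kind, or a loss of symmetry, is unavoidable. Pan et al. [13] bound the centroid error of weighted kernel SON, which does not give exact membership.

For kernel $k$-means, Marin et al. [11] identified a bias toward isolating dense regions, and Vankadara et al. [18] proved impossibility results for nonparametric mixtures. Our lower bound exploits a density bias too, but it covers all kernels and all invariant penalties. Ling and Strohmer [10] proved that semidefinite relaxations of graph cuts, given the number of clusters, are exact under a spectral proximity condition. The condition in our Theorem 3 is modeled on theirs.

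Our penalties have the variational form of the cluster norm of Jacob, Bach and Vert [7]. Their constraints are adapted from relaxations of bisection [5], sparsest cut [1] and correlation clustering [2].

**Notation:** $\mathbf X_i$ is the $i$th row of $\mathbf X$, $\mathfrak M(\mathbf X)$ is the mean row, and $\mathbf X\mathbf X^T$ is the Gram matrix of the rows. We write $\mathbf K=\mathbf F\mathbf F^T$, $\mathbf J=\mathbf 1\mathbf 1^T$ and $\mathbf H=\mathbf I-\mathbf J/n$. The clusters have index sets $\mathbb I_1,\dots,\mathbb I_c$ of sizes $n_1,\dots,n_c$. Sample $i$ lies in cluster $a(i)$, and $i\sim j$ means $a(i)=a(j)$. Sums over $i\sim j$ or $i\not\sim j$ run over ordered pairs. The mean feature of cluster $a$ is $\mathbf m_a$.

## 2 Main Result

### 2.1 Preliminaries

Fix $0<r<1$. A finite set is *$r$-connected* if any two of its points are joined within the set by steps of length at most $r$.

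**Definition 2.** *The class $\mathbb D_r(n_1,\dots,n_c)$ consists of the data sets in $\mathbb R^p$ with $r$-connected clusters of sizes $n_1,\dots,n_c$, such that samples in different clusters are at distance at least $1$. Repeated samples are allowed.*

Shapes, diameters and densities are unrestricted. The clusters are the components of a neighborhood graph, so they are unambiguous and easy to compute. The question is whether Problem (1) can find them.

**Definition 3.** *A penalty is **invariant** if its value is unchanged when the rows of $\mathbf X$ are permuted, and when a common translation or orthogonal map of $\mathcal H$ is applied to them.*

SON is invariant. So is every symmetric function of the configuration of pairwise distances, including the non-convex fusion penalties $\sum_{i<j}\rho(\|\mathbf X_i-\mathbf X_j\|)$.

We now define two new penalties. For $\mathbf W\succeq0$, set
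$$\mathfrak Q(\mathbf X,\mathbf W)=\sup_{\mathbf B\in\mathcal H^n}\ 2\langle\mathbf X,\mathbf B\rangle-\langle\mathbf W,\mathbf B\mathbf B^T\rangle .$$
This equals $\langle\mathbf W^{+},\mathbf X\mathbf X^T\rangle$ if the range of $\mathbf W$ contains that of $\mathbf X\mathbf X^T$, and $+\infty$ otherwise. Define two sets of $n\times n$ matrices, with constraints imposed for all $i,j,l$:
$$\mathbb Y=\{\mathbf Y\succeq0:\ Y_{ii}=1,\ \ \mathbf Y\mathbf 1=\mathbf 0,\ \ |Y_{il}-Y_{jl}|\le 8n(1-Y_{ij})\},$$
$$\mathbb U=\{\mathbf Z\succeq0:\ Z_{ii}=1,\ \ Z_{ij}\ge0,\ \ |Z_{il}-Z_{jl}|\le 1-Z_{ij}\}.$$

**Definition 4.** *Given $\alpha,\tau>0$, let $\delta=1/(2n)$, $g_{\rm bal}(\mathbf Y)=\tau\sum_{i,j}(Y_{ij}-1+\delta)_+$ and $g_{\rm free}(\mathbf Z)=\tau\sum_{i,j}Z_{ij}$. The **balanced** and **free** penalties are*
$$R_{\rm bal}(\mathbf X)=\min_{\mathbf Y\in\mathbb Y}\Big\{\alpha\,\mathfrak Q(\mathbf H\mathbf X,\mathbf Y)+\frac{g_{\rm bal}(\mathbf Y)}{\alpha}\Big\},\qquad 
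R_{\rm free}(\mathbf X)=\min_{\mathbf Z\in\mathbb U}\Big\{\alpha\,\mathfrak Q(\mathbf X,\mathbf Z)+\frac{g_{\rm free}(\mathbf Z)}{\alpha}\Big\}.$$

Both are convex, and $R_{\rm bal}$ is invariant (Section 3). With the Gaussian kernel $\mathfrak K(\mathbf x,\mathbf y)=e^{-\|\mathbf x-\mathbf y\|^2/h^2}$ we use the parameters
$$h^2=\frac{1-r^2}{10\log(3n)},\qquad \tau=\frac{e^{-r^2/h^2}}{40n^6},\qquad \alpha=\frac{640n^6}{\tau}.\tag{2}$$
They depend only on $n$ and $r$. For fixed $r$, both $\alpha$ and $1/\tau$ are polynomial in $n$.

### 2.2 Theoretical Guarantees

**Theorem 1.** *Let $c\ge2$.*

1. *Suppose that $\max_a n_a<n/2$, or that $c=2$ and $n_1=n_2$. Then the Gaussian kernel and the invariant convex penalty $R_{\rm bal}$, with parameters (2), recover every data set in $\mathbb D_r(n_1,\dots,n_c)$.*

2. *Suppose that $p\ge2$ and, for some $0<\varepsilon<1/2$,*
$$\max_a n_a\ge\Big(\frac12+\varepsilon\Big)n,\qquad \min_a n_a\ge\frac{10^5c^6}{\varepsilon^4r}.$$
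*Then for every kernel there is a data set in $\mathbb D_r(n_1,\dots,n_c)$ that no invariant penalty recovers. On this data set, any minimizer for a convex invariant penalty satisfies*
$$\sum_a n_a\|\bar{\mathbf x}_a-\mathfrak M(\hat{\mathbf X})\|\le\frac{20c}{\varepsilon}\sum_i\|\hat{\mathbf X}_i-\bar{\mathbf x}_{a(i)}\|,\tag{3}$$
*where $\bar{\mathbf x}_a$ is the mean of the rows of $\hat{\mathbf X}$ over cluster $a$.*

In part 2, the kernel may depend on $r$ and on the sizes, and the penalty may be chosen after seeing the data and the true labels. Inequality (3) shows that the failure is not marginal. The scatter of the solution within clusters is at least a fixed fraction of its scatter between clusters.

The value one half comes from the polygon inequality. Translation invariance centers the rows of the solution, so that $\sum_an_a\mathbf x_a=\mathbf 0$. A majority cluster must then receive a shorter row than some other cluster. If it contains a very dense region, the loss is reduced by giving that region a longer row. Without a majority, vectors of equal length can be balanced, and $R_{\rm bal}$ is built on such vectors.

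For two clusters, a difference of one sample is already decisive. We call a kernel *radial* if $\mathfrak K(\mathbf x,\mathbf y)$ depends only on $\|\mathbf x-\mathbf y\|$.

**Theorem 2.** *Let $p\ge2$ and $n_1,n_2\ge10^4/r$. There exist a kernel and an invariant penalty that recover all of $\mathbb D_r(n_1,n_2)$ if and only if $n_1=n_2$. If $n_1\ne n_2$, there is a single data set in this class, supported on two line segments, that no radial kernel recovers with any invariant penalty.*

Thus tuning the bandwidth on the data does not help. The next result shows that SON cannot replace $R_{\rm bal}$ in Theorem 1.

**Proposition 1.** *Let $p,c\ge2$ and $\min_an_a\ge2\cdot10^5c^3/r$. For every kernel there is a data set in $\mathbb D_r(n_1,\dots,n_c)$ that SON fails to recover for every $\alpha>0$.*

Finally, we drop translation invariance. Let $\lambda_a$ be the second smallest Laplacian eigenvalue of the graph on $\mathbb I_a$ with weights $K_{ij}$, and put $\lambda_a=1$ if $n_a=1$. Set
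$$e_a=\max_{i\in\mathbb I_a}\sum_{j\notin\mathbb I_a}K_{ij},\qquad \gamma_{\rm in}=\min_a\frac{\lambda_a-2e_a}{n_a},\qquad\gamma_{\rm out}=\max_{a\ne b}\langle\mathbf m_a,\mathbf m_b\rangle,$$
with $\gamma_{\rm out}=0$ if $c=1$.

**Theorem 3.** *Take any partitioned data set and any kernel with $K_{ii}=1$ and $K_{ij}\ge0$. Suppose that $\gamma_{\rm out}+\zeta\le\tau\le\gamma_{\rm in}-\zeta$ for some $\zeta>0$, and that $\alpha\ge2n/\zeta$. Then $R_{\rm free}$ recovers the data set, and*
$$\hat{\mathbf X}_i=\frac{n_a}{n_a+\alpha}\,\mathbf m_a\qquad(i\in\mathbb I_a).\tag{4}$$
*In particular, the Gaussian kernel and $R_{\rm free}$, with parameters (2), recover all of $\mathbb D_r(n_1,\dots,n_c)$ for every $c\ge1$ and all sizes.*

The general condition in Theorem 3 involves only sums of similarities between clusters. It therefore allows individual samples from different clusters to be close.

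## 3 Kernelization

Both procedures can be run from the kernel matrix alone. Write $(\mathbb W,g)$ for either $(\mathbb Y,g_{\rm bal})$ or $(\mathbb U,g_{\rm free})$, and consider
$$\min_{\mathbf W\in\mathbb W}\ \alpha\,\langle\mathbf K,(\mathbf W+\alpha\mathbf I)^{-1}\rangle+g(\mathbf W)/\alpha.\tag{5}$$
By a Schur complement, this is a semidefinite program with $O(n^3)$ linear constraints.

**Proposition 2. (Representation)** *Let $n\ge2$. Both penalties are finite and convex. The penalty $R_{\rm bal}$ is invariant, and $R_{\rm free}$ is unchanged by permutations and orthogonal maps. For either penalty:*

1. *Problem (1) has a unique solution, which is a $1$-Lipschitz function of $\mathbf F$.*
2. *If $\mathbf W$ solves (5), that solution is $\mathbf W(\mathbf W+\alpha\mathbf I)^{-1}\mathbf F$, with $\mathfrak M(\mathbf F)$ added to each row in the case of $R_{\rm bal}$.*
3. *A matrix $\mathbf W\in\mathbb W$ solves (5) if and only if it maximizes*
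$$\Psi(\mathbf W')=\langle\mathbf G,\mathbf W'\rangle-g(\mathbf W')$$
*over $\mathbf W'\in\mathbb W$, where $\mathbf G=\mathbf Q\mathbf K\mathbf Q$ and $\mathbf Q=\alpha(\mathbf W+\alpha\mathbf I)^{-1}$.*

## 4 Proof

### 4.1 Preliminaries

*Proof of Proposition 2.* The function $\mathfrak Q$ is a supremum of linear functions of $(\mathbf X,\mathbf W)$, so it is jointly convex and lower semicontinuous. Minimizing over the compact convex set $\mathbb W$ preserves convexity. Since $\frac n{n-1}\mathbf H\in\mathbb Y$ and $\mathbf I\in\mathbb U$, both penalties are bounded on bounded sets, and hence continuous.

They depend on $\mathbf X$ only through $\mathbf H\mathbf X\mathbf X^T\mathbf H$ and $\mathbf X\mathbf X^T$ respectively, and $(\mathbb W,g)$ is symmetric in the indices. This gives the invariances. Claim 1 is the standard property of proximal maps.

Fix $\mathbf W$ and diagonalize it. The function $\|\mathbf F-\mathbf X\|_F^2+\alpha\mathfrak Q(\mathbf X,\mathbf W)$ is then seen to be minimized at $\mathbf W(\mathbf W+\alpha\mathbf I)^{-1}\mathbf F$, with value $\alpha\langle\mathbf K,(\mathbf W+\alpha\mathbf I)^{-1}\rangle$. This proves claim 2 for $R_{\rm free}$.

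For $R_{\rm bal}$, the mean row is unpenalized and so equals $\mathfrak M(\mathbf F)$. The same calculation applies to $\mathbf H\mathbf F$ and $\mathbf H\mathbf X$. Because $\mathbf W\mathbf 1=\mathbf 0$, replacing $\mathbf F$ by $\mathbf H\mathbf F$ leaves the minimizer unchanged and shifts the value by a constant.

The first term of (5) is convex with gradient $-\mathbf G/\alpha$, so claim 3 is the first-order optimality condition. ∎

**Lemma 1.** *Suppose $K_{ij}\ge0$. If $\mathbf W\succeq0$ has unit diagonal, then*
$$\sum_{i,j\in\mathbb I_a}K_{ij}(1-W_{ij})\ge\frac{\lambda_a}{n_a}\sum_{i,j\in\mathbb I_a}(1-W_{ij}).\tag{6}$$
*For data in $\mathbb D_r(n_1,\dots,n_c)$ and the Gaussian kernel with parameters (2),*
$$\frac{\lambda_a}{n_a}\ge40n^3\tau,\qquad K_{ij}\le\frac{\tau}{320n^4}\quad(i\not\sim j).\tag{7}$$

*Proof.* Write $1-W_{ij}=\frac12\|\mathbf u_i-\mathbf u_j\|^2$. Then (6) is the variational characterization of $\lambda_a$, applied to each coordinate.

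Let $w=e^{-r^2/h^2}=40n^6\tau$. Cluster $a$ has a spanning tree whose edges have weight at least $w$. For real numbers $u_i$, Cauchy–Schwarz bounds each $(u_i-u_j)^2$ by $n_a$ times the sum of squared differences over the tree edges. Summing over pairs gives $\lambda_a/n_a\ge w/n^3$, which also holds if $n_a=1$. For $i\not\sim j$ we have $K_{ij}\le e^{-1/h^2}=w(3n)^{-10}$, and $3^{10}>40\cdot320$. ∎

**Lemma 2.** *Let the sizes be as in part 1 of Theorem 1. Let $\rho_1,\dots,\rho_c\ge0$ satisfy $\min_a\rho_a\ge(1-1/n)\max_a\rho_a$, and assume $\rho_1=\rho_2$ if $c=2$. Then there are $\mathbf y_a\in\mathbb R^2$ with $\|\mathbf y_a\|^2=\rho_a$ and $\sum_an_a\mathbf y_a=\mathbf 0$.*

*Proof.* The claim is immediate if $c=2$ or all $\rho_a$ vanish. Otherwise scale so that $\max_a\rho_a=1$. Since $n-n_a\ge n_a+1$,
$$n_a\sqrt{\rho_a}\le n_a\le(n-n_a)(1-1/n)\le\sum_{b\ne a}n_b\sqrt{\rho_b}.$$
So the numbers $n_a\sqrt{\rho_a}$ are the side lengths of a closed planar polygon, possibly degenerate. ∎

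Both lower bounds for invariant penalties use the penalty only through the next lemma.

**Lemma 3.** *Let $R$ be invariant, let $\hat{\mathbf X}$ solve (1), and put $\mathbf X=\mathbf H\hat{\mathbf X}$. For every $\boldsymbol\mu\in\mathcal H$, permutation $\pi$ and orthogonal map $O$,*
$$\sum_i\langle O\mathbf X_{\pi(i)},\mathbf F_i-\boldsymbol\mu\rangle\le\sum_i\langle\mathbf X_i,\mathbf F_i-\boldsymbol\mu\rangle.\tag{8}$$
*Moreover, if all rows of $\mathbf F$ are equal, $c\ge2$ and all $n_a\ge2$, then recovery fails.*

*Proof.* The matrix with rows $\mathfrak M(\mathbf F)+O\mathbf X_{\pi(i)}$ has the same finite penalty as $\hat{\mathbf X}$. Since the rows of $\mathbf X$ sum to zero, its loss is $\|\mathbf H\mathbf F\|_F^2+\|\mathbf X\|_F^2$ minus twice the left side of (8). The loss of $\hat{\mathbf X}$ is at least the same expression with the right side of (8). Optimality gives (8).

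If the rows of $\mathbf F$ are equal, every row permutation of a minimizer is a minimizer. Exchanging two rows from different clusters then violates Definition 1. ∎

### 4.2 Proof of Theorem 1, part 1

Let $\mathbf Y$ solve (5) over $\mathbb Y$, with $\mathbf Q$, $\mathbf G$ and $\Psi$ as in Proposition 2. The operator norms of $\mathbf K$ and $\mathbf Y$ are at most $n$. Hence $\|\mathbf Q\|\le1$ and $\|\mathbf I-\mathbf Q\|\le n/\alpha$, so the entries of $\mathbf G-\mathbf K$ are at most $2n^2/\alpha$ in absolute value.

Let $\mathbf K^{\rm in}$ be $\mathbf K$ with the entries $i\not\sim j$ set to zero. By (2) and (7),
$$|G_{ij}-K^{\rm in}_{ij}|\le\xi:=\frac{\tau}{160n^4}.$$
Define the defect $\Delta=\sum_{i\sim j}(1-Y_{ij})$. By Lemma 1, every $\mathbf Y'$ with $Y'_{ij}=1$ for $i\sim j$ satisfies
$$\langle\mathbf K^{\rm in},\mathbf Y'-\mathbf Y\rangle\ge40n^3\tau\Delta.\tag{9}$$

We will use the following feasibility test. A positive semidefinite matrix $\mathbf Y'$ with unit diagonal and zero row sums belongs to $\mathbb Y$ if each entry is either $1$ or at most $1-\delta/2$. Indeed, if $Y'_{ij}=1$ then rows $i$ and $j$ agree, and otherwise $8n(1-Y'_{ij})\ge2$.

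**Step 1:** we show that the defect is small and that different clusters stay apart.

Let $\mathbf z_a=\mathbf e_a-\sum_b(n_b/n)\mathbf e_b\in\mathbb R^c$, where $\mathbf e_a$ are the standard basis vectors. Then $\|\mathbf z_a\|^2\le2$ and $\sum_an_a\mathbf z_a=\mathbf 0$. Apply Lemma 2 with $\rho_a=1-\delta\|\mathbf z_a\|^2\in[1-1/n,1]$. These numbers agree if $c=2$.

The vectors $\mathbf u_a=(\sqrt\delta\,\mathbf z_a,\mathbf y_a)$ have unit length and satisfy $\sum_an_a\mathbf u_a=\mathbf 0$. Also $\|\mathbf u_a-\mathbf u_b\|^2\ge2\delta$ for $a\ne b$. So the matrix $Y^\circ_{ij}=\langle\mathbf u_{a(i)},\mathbf u_{a(j)}\rangle$ has $Y^\circ_{ij}\le1-\delta$ for $i\not\sim j$, and it belongs to $\mathbb Y$. By optimality and (9),
$$0\ge\Psi(\mathbf Y^\circ)-\Psi(\mathbf Y)\ge40n^3\tau\Delta-2\xi n^2-\tau\Delta+\tau\sum_{i\not\sim j}(Y_{ij}-1+\delta)_+ .$$
Since $2\xi n^2=\tau/(80n^2)$, we obtain
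$$\Delta\le\frac1{80n^2},\qquad Y_{ij}\le1-\delta+\frac1{80n^2}\quad(i\not\sim j).\tag{10}$$

**Step 2:** we show that the defect is exactly zero, by constructing a fused competitor within $O(n\Delta)$ of $\mathbf Y$.

Let $\bar{\mathbf Y}$ be obtained by averaging $\mathbf Y$ over each block $\mathbb I_a\times\mathbb I_b$. It is positive semidefinite with zero row sums. For $i'\sim i$ and $j'\sim j$, the constraints of $\mathbb Y$ give $|Y_{i'j'}-Y_{ij}|\le16n\Delta$. Hence $|\bar Y_{ij}-Y_{ij}|\le16n\Delta$.

The $a$th diagonal block of $\bar{\mathbf Y}$ has entries $1-\epsilon_a$, with $0\le\epsilon_a\le\Delta$. If $c=2$, the zero row sums and $n_1=n_2$ force $\epsilon_1=\epsilon_2$. Apply Lemma 2 with $\rho_a=n\Delta+\epsilon_a$, and use the resulting vectors to define
$$\tilde Y_{ij}=\frac{\bar Y_{ij}+\langle\mathbf y_{a(i)},\mathbf y_{a(j)}\rangle}{1+n\Delta}.$$
This matrix is positive semidefinite, has zero row sums, and equals $1$ whenever $i\sim j$. Moreover
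$$|\tilde Y_{ij}-Y_{ij}|\le(2n+1)\Delta+16n\Delta\le19n\Delta.$$
By (10), for $i\not\sim j$ we have $\tilde Y_{ij}\le1-\delta+20/(80n)=1-\delta/2$. Thus $\tilde{\mathbf Y}\in\mathbb Y$. Using (9) and $\xi\le\tau$,
$$0\ge\Psi(\tilde{\mathbf Y})-\Psi(\mathbf Y)\ge40n^3\tau\Delta-(\xi+\tau)\,n^2\cdot19n\Delta\ge2n^3\tau\Delta .$$
So $\Delta=0$, and $\mathbf Y$ is constant on blocks. By Proposition 2, $\hat{\mathbf X}_i=\hat{\mathbf X}_j$ whenever $i\sim j$.

**Step 3:** we show that different clusters receive different rows.

Let $i\not\sim j$. By (10), $Y_{ij}<1$, so $\mathbf Y(\mathbf e_i-\mathbf e_j)\ne\mathbf 0$. The vector $\mathbf Y(\mathbf Y+\alpha\mathbf I)^{-1}(\mathbf e_i-\mathbf e_j)$ is therefore nonzero, and it is constant on clusters. Hence $\hat{\mathbf X}_i-\hat{\mathbf X}_j$ is a nontrivial linear combination of the vectors $n_a\mathbf m_a$.

In the Gram matrix of these vectors, the $a$th diagonal entry is at least $n_a$. By (7), the other entries of row $a$ are nonnegative and sum to less than $n_a$. The matrix is strictly diagonally dominant, so the vectors are independent and $\hat{\mathbf X}_i\ne\hat{\mathbf X}_j$. ∎

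### 4.3 Proof of Theorem 1, part 2, and of Proposition 1

An arbitrary kernel has no regularity that we could use. We first construct separated shapes that the kernel cannot distinguish by their means, although one point is far from all of these means. The sampling step is Maurey's empirical method [16].

**Lemma 4.** *Let $p,c\ge2$, $0<\eta<1$ and $s_0=442c^3/(\eta^3r)$. For every kernel there are $r$-connected sets $\Gamma_1,\dots,\Gamma_c$ at mutual distance at least $1$, a point $\mathbf z\in\Gamma_c$, a vector $\boldsymbol\mu\in\mathcal H$ and a number $D\ge0$ such that:*

1. *$\|\phi(\mathbf y)-\boldsymbol\mu\|\le D$ on $\bigcup_a\Gamma_a$, and $\|\phi(\mathbf z)-\boldsymbol\mu\|\ge D/2$;*
2. *for each $a$ and each integer $s\ge s_0$, some multiset of $s$ points with support $\Gamma_a$ has mean feature within $\eta D$ of $\boldsymbol\mu$.*

We call the multisets in claim 2 *diffuse blocks*.

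*Proof.* Work in a plane. Let $q=\lceil16c/\eta^2\rceil$ and $m=cq+2$. Call the points $(2cj,0)$, $1\le j\le m$, *anchors*.

For a coloring $\chi:\{1,\dots,m\}\to\{1,\dots,c\}$, let $f_\chi$ be the piecewise linear function on $[2c,2cm]$ with $f_\chi(2cj)=-2\chi(j)$. It is $1$-Lipschitz. The $c$ curves $y=f_\chi(x)+2a$, $1\le a\le c$, are therefore at mutual distance at least $\sqrt2$. Curve $a$ passes through the anchors of color $a$.

The *sites* of a curve are its points whose abscissa is a multiple of $1/\lceil2/r\rceil$. They form an $r$-connected set that contains the anchors of the curve. Their number is $\ell\le6cm/r\le12c^2q/r$.

Let $D$ be the diameter of the features of all sites, over all curves and all colorings. Let $\boldsymbol\mu$ be the mean feature of the anchors. Every site has its feature within $D$ of $\boldsymbol\mu$, and some site $\mathbf z$ has its feature at distance at least $D/2$.

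This site lies on some curve $a^*$ of some coloring, over the interval between two consecutive anchors. Keep the colors of those two anchors. Then $\mathbf z$ stays on curve $a^*$ however the other $cq$ anchors are colored.

Divide the other anchors uniformly at random into color classes $\mathbb Q_1,\dots,\mathbb Q_c$ of size $q$. Let $\boldsymbol\mu_a$ be the mean feature of $\mathbb Q_a$, and $\boldsymbol\mu'$ that of their union. The variance formula for sampling without replacement gives
$$\mathbb E\sum_a\|\boldsymbol\mu_a-\boldsymbol\mu'\|^2\le cD^2/q\le(\eta D/4)^2.$$
Also $\|\boldsymbol\mu'-\boldsymbol\mu\|\le2D/m\le\eta D/4$. So some coloring has $\|\boldsymbol\mu_a-\boldsymbol\mu\|\le\eta D/2$ for all $a$. Let $\Gamma_a$ be the sites of its curve $a$.

We have $2(\ell+q)/\eta\le26c^2q/(\eta r)\le s_0$. Given $s\ge s_0$, place one sample at each site of $\Gamma_a$, and spread the others over $\mathbb Q_a$ as evenly as possible. All but at most $\ell+q$ samples form complete copies of $\mathbb Q_a$. The mean feature is therefore within $(\ell+q)D/s\le\eta D/2$ of $\boldsymbol\mu_a$. Finally, renumber the curves so that $a^*=c$. ∎

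We now prove part 2 of Theorem 1.

**Step 1:** we construct the data.

Let cluster $c$ be the largest. Put $N=n-n_c$ and $t=n_c-N\ge2\varepsilon n$. Apply Lemma 4 with $\eta=\varepsilon/(5c)$, so that $s_0=55250c^6/(\varepsilon^3r)$. The size assumption gives $t\ge s_0$ and $n_a\ge s_0$ for all $a$.

For $a<c$, cluster $a$ is a diffuse block of size $n_a$ on $\Gamma_a$. Cluster $c$ consists of a diffuse block of size $t$ on $\Gamma_c$, together with $N$ further samples at $\mathbf z$, which we call *heavy*. This data set belongs to $\mathbb D_r(n_1,\dots,n_c)$.

If $D=0$, recovery fails by Lemma 3. For a convex penalty the minimizer is then unique and so has equal rows, and (3) holds. From now on assume $D>0$.

**Step 2:** we compare a minimizer with its rearrangements.

Let $\hat{\mathbf X}$ be a minimizer for any invariant penalty, and let $\mathbf X=\mathbf H\hat{\mathbf X}$. Let $\mathbf x_a$ be the mean of $\mathbf X$ over cluster $a$, so that $\sum_an_a\mathbf x_a=\mathbf 0$. Put
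$$B=\sum_an_a\|\mathbf x_a\|,\qquad V=\sum_i\|\mathbf X_i-\mathbf x_{a(i)}\|,\qquad\theta=\eta B+V .$$

For $\mathbb S\subseteq\{1,\dots,c-1\}$, let $\pi$ exchange the samples of the clusters in $\mathbb S$ with equally many heavy samples. On the left side of (8), replace each $\mathbf X_{\pi(i)}$ by $\mathbf x_{a(\pi(i))}$. This changes the sum by at most $DV$.

After the replacement each diffuse block carries a single row value. So the diffuse blocks contribute at most $\eta DB$ in absolute value. The heavy samples contribute $\langle O\mathbf v_{\mathbb S},\phi(\mathbf z)-\boldsymbol\mu\rangle$, where
$$\mathbf v_{\mathbb S}=\sum_{a\in\mathbb S}n_a\mathbf x_a+\Big(N-\sum_{a\in\mathbb S}n_a\Big)\mathbf x_c .$$

The same estimates apply to the right side of (8), with $\mathbb S=\emptyset$ and $O$ the identity. Choose $O$ to align $\mathbf v_{\mathbb S}$ with $\phi(\mathbf z)-\boldsymbol\mu$, and divide by $\|\phi(\mathbf z)-\boldsymbol\mu\|\ge D/2$. This gives
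$$\|\mathbf v_{\mathbb S}\|\le N\|\mathbf x_c\|+4\theta.\tag{11}$$

**Step 3:** we use the majority.

For $\mathbb S=\{1,\dots,c-1\}$ we have $\mathbf v_{\mathbb S}=-n_c\mathbf x_c$. So (11) gives $t\|\mathbf x_c\|\le4\theta$, and hence $n\|\mathbf x_c\|\le2\theta/\varepsilon$. For $\mathbb S=\{a\}$ it gives
$$n_a\|\mathbf x_a\|\le2N\|\mathbf x_c\|+4\theta\le\frac{2\theta}{\varepsilon}+4\theta\le\frac{4\theta}{\varepsilon}.$$
Summing over all clusters,
$$B\le\frac{4c\theta}{\varepsilon}=\frac45B+\frac{4c}{\varepsilon}V.$$
Thus $B\le20cV/\varepsilon$, which is (3). Recovery would require $V=0$ and $B>0$, so it fails. ∎

*Proof of Proposition 1.* We use the following result [12, Theorem 3], [4, Section 1.3]: in Euclidean space, the clusters of SON are contained in pairwise disjoint closed balls centered at their means. It applies here because the solution of kernel SON lies in the span of the features [19, Theorem 2].

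Apply Lemma 4 with $\eta=1/7$, so that $s_0\le\min_an_a$. Let every cluster $a$ be a diffuse block on $\Gamma_a$. Then $\|\mathbf m_1-\mathbf m_c\|\le2D/7$, while $\|\phi(\mathbf z)-\mathbf m_c\|\ge5D/14$. Any closed ball centered at $\mathbf m_c$ that contains the features of cluster $c$ therefore contains $\mathbf m_1$. So SON cannot return this partition. ∎

### 4.4 Proof of Theorem 2

The case $n_1=n_2$ is part 1 of Theorem 1. Assume $t=n_2-n_1>0$.

**Step 1:** we derive a necessary condition that does not weaken when $t$ is small.

Suppose an invariant penalty recovers a data set. Split $\mathbb I_2$ into a set $\mathbb S$ of size $n_1$ and a set $\mathbb T$ of size $t$, with mean features $\mathbf m_{\mathbb S}$ and $\mathbf m_{\mathbb T}$. Let $\mathbf x_1\ne\mathbf x_2$ be the two rows of the centered solution.

Apply (8) with $\boldsymbol\mu=\mathfrak M(\mathbf F)$ and with $\pi$ exchanging $\mathbb I_1$ and $\mathbb S$. It reads
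$$\langle O(\mathbf x_1-\mathbf x_2),\mathbf m_{\mathbb S}-\boldsymbol\mu\rangle\le\langle\mathbf x_1-\mathbf x_2,\mathbf m_1-\boldsymbol\mu\rangle .$$
Maximizing over $O$ gives $\|\mathbf m_{\mathbb S}-\boldsymbol\mu\|\le\|\mathbf m_1-\boldsymbol\mu\|$.

The affine function $\mathbf y\mapsto\|\mathbf m_1-\mathbf y\|^2-\|\mathbf m_{\mathbb S}-\mathbf y\|^2$ is thus nonnegative at $\boldsymbol\mu$. It vanishes at the midpoint of $\mathbf m_1$ and $\mathbf m_{\mathbb S}$. Since $\boldsymbol\mu$ is a convex combination of this midpoint and $\mathbf m_{\mathbb T}$, with weight $t/n>0$ on the latter,
$$\|\mathbf m_{\mathbb T}-\mathbf m_{\mathbb S}\|\le\|\mathbf m_{\mathbb T}-\mathbf m_1\|.\tag{12}$$

**Step 2:** we construct the data.

Take an equilateral triangle with center $\mathbf o$, circumradius $2$ and vertices $\mathbf v_0,\mathbf v_1,\mathbf v_2$. Pair each spoke $[\mathbf o,\mathbf v_j]$ with the side opposite $\mathbf v_j$. Paired segments are at distance $1$. Put $\ell=\lceil4/r\rceil+1$ equally spaced sites on each of the six segments, endpoints included. Let $D$ be the diameter of the features of all sites, and let $\eta=(\ell+1)/n_1\le7\cdot10^{-4}$.

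Let $(\Sigma,\Sigma')$ be paired segments in either order. Choose sites $\mathbf a,\mathbf a'\in\Sigma$ and $\mathbf b,\mathbf z\in\Sigma'$. Form a data set in $\mathbb D_r(n_1,n_2)$ as follows:

- Cluster 1 has one sample at each site of $\Sigma$, and its other samples are split as evenly as possible between $\mathbf a$ and $\mathbf a'$.
- The set $\mathbb S$ has one sample at each site of $\Sigma'$, and its other samples are at $\mathbf z$.
- All samples of $\mathbb T$ are at $\mathbf b$.

If this data set is recovered, (12) gives
$$\|\phi(\mathbf b)-\phi(\mathbf z)\|\le\Big\|\phi(\mathbf b)-\frac{\phi(\mathbf a)+\phi(\mathbf a')}2\Big\|+2\eta D.\tag{13}$$
Both norms are at most $D$. So the square of the first exceeds the square of the second by at most $4\eta D^2$.

**Step 3:** we show that these data sets cannot all be recovered.

Suppose they are. Take $\mathbf b=\mathbf o$, take $\mathbf z=\mathbf v_j$, and let $\mathbf a,\mathbf a'$ be the other two vertices. Sum the squared inequalities over $j$. By the parallelogram law,
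$$\frac14\sum_{i<j}\|\phi(\mathbf v_i)-\phi(\mathbf v_j)\|^2\le12\eta D^2.$$
So the features of any two vertices are within $\sqrt{48\eta}\,D$ of each other.

Now let $\mathbf z$ be any site. Apply (13) with $\mathbf b$ a vertex on its segment, and $\mathbf a=\mathbf a'$ a vertex on the paired segment. This puts $\phi(\mathbf z)$ within $(\sqrt{48\eta}+2\eta)D$ of the feature of a vertex. Consequently
$$D\le(3\sqrt{48\eta}+4\eta)D\le0.6D.$$
Thus $D=0$, and Lemma 3 contradicts recovery.

For a radial kernel, use only the data set with $\mathbf b=\mathbf o$, $\mathbf z=\mathbf v_0$, $\mathbf a=\mathbf v_1$ and $\mathbf a'=\mathbf v_2$. The three distances $\|\phi(\mathbf o)-\phi(\mathbf v_j)\|$ agree. So recovery implies $\psi^2/4\le4\eta D^2$, where $\psi=\|\phi(\mathbf v_1)-\phi(\mathbf v_2)\|$.

Any two sites are within $\|\mathbf v_1-\mathbf v_2\|$ of each other, so some point of the plane is at exactly this distance from both. Hence $D\le2\psi$. Then $\psi^2\le64\eta\psi^2$, which forces $\psi=D=0$. Lemma 3 again contradicts recovery. ∎

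### 4.5 Proof of Theorem 3

Let $\mathbf Z^*\in\mathbb U$ have entries $1$ for $i\sim j$ and $0$ otherwise.

**Step 1:** we show that $\mathbf Z^*$ maximizes $\langle\mathbf K-\tau\mathbf J,\cdot\rangle$ over $\mathbb U$ with a margin.

Let $\mathbf Z\in\mathbb U$. Let $\bar Z_{ab}$ be its average over $\mathbb I_a\times\mathbb I_b$, and let $\epsilon_i$ be the average of $1-Z_{ii'}$ over $i'\sim i$. The constraints give $Z_{ij}\le Z_{i'j'}+(1-Z_{ii'})+(1-Z_{jj'})$. Averaging over $i'\sim i$ and $j'\sim j$ yields $Z_{ij}\le\bar Z_{a(i)a(j)}+\epsilon_i+\epsilon_j$. Therefore
$$\sum_{i\not\sim j}K_{ij}Z_{ij}\le\gamma_{\rm out}\sum_{i\not\sim j}Z_{ij}+\sum_a\frac{2e_a}{n_a}\sum_{i,j\in\mathbb I_a}(1-Z_{ij}).$$
Together with (6), this gives
$$\langle\mathbf K-\tau\mathbf J,\mathbf Z^*-\mathbf Z\rangle\ge(\gamma_{\rm in}-\tau)\sum_{i\sim j}(1-Z_{ij})+(\tau-\gamma_{\rm out})\sum_{i\not\sim j}Z_{ij}\ge\zeta\sum_{i,j}|Z^*_{ij}-Z_{ij}|.\tag{14}$$

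**Step 2:** we transfer this to Problem (1).

The matrix $\mathbf X^*=\mathbf Z^*(\mathbf Z^*+\alpha\mathbf I)^{-1}\mathbf F$ has the rows given in (4). At $\mathbf Z^*$ we have $G_{ij}=\langle\mathbf F_i-\mathbf X^*_i,\mathbf F_j-\mathbf X^*_j\rangle$. All products $\langle\mathbf F_i,\mathbf X^*_j\rangle$ and $\langle\mathbf X^*_i,\mathbf X^*_j\rangle$ lie in $[0,n/\alpha]$. Hence $|G_{ij}-K_{ij}|\le2n/\alpha\le\zeta$.

By (14), $\mathbf Z^*$ maximizes $\langle\mathbf G-\tau\mathbf J,\cdot\rangle$ over $\mathbb U$. Proposition 2 gives $\hat{\mathbf X}=\mathbf X^*$. (For $n=1$, (4) is immediate.)

**Step 3:** we check that the rows are distinct, and verify the Gaussian case.

For $n_a\ge2$, the eigenvalue $\lambda_a$ is at most the trace of the Laplacian divided by $n_a-1$. So $\lambda_a/n_a$ is at most the average off-diagonal entry of the $a$th diagonal block of $\mathbf K$. As $K_{ij}\le K_{ii}=1$, we get $\lambda_a/n_a\le\|\mathbf m_a\|^2$, which also holds for $n_a=1$. For $a\ne b$ it follows that
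$$\langle\mathbf m_a,\mathbf m_b\rangle\le\gamma_{\rm out}<\gamma_{\rm in}\le\|\mathbf m_a\|\,\|\mathbf m_b\|.$$
Thus $\mathbf m_a$ is not a positive multiple of $\mathbf m_b$, and the rows in (4) differ between clusters.

With the Gaussian kernel and parameters (2), the bounds (7) give $\gamma_{\rm out}\le\tau/2$ and $\gamma_{\rm in}\ge39\tau$. We may take $\zeta=\tau/2$, since $\alpha\ge4n/\tau$. ∎

## 5 Conclusion

Once the sample numbers are large and the dimension is at least two, a fixed kernel and a penalty with the symmetries of SON can recover arbitrary shapes when every cluster holds less than half of the samples. They cannot when one cluster holds a fixed fraction more than half. The obstruction comes from translation invariance in the feature space, and it persists for non-convex penalties. Without that invariance, one convex penalty handles every shape and every size ratio.

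For two clusters the threshold is exact. For three or more, we have not settled the shrinking window that starts at $n/2$ and is excluded by the size assumption of Theorem 1. The parameters (2) are worst-case choices that make the differences between solution rows very small. We have not optimized them or tested the procedures numerically.
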